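# A One-Identity Analysis of Private Range Queries with Correlated Input Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dharangutte, Gao, Gong and Wang introduced a correlated Gaussian perturbation of $n=2^k$ counts that gives equal variance at every node of a binary tree, is differentially private at noise variance $O(\log n)$, and answers all range queries with polylogarithmic error. This work derives these guarantees, with the same privacy constant, from one scalar identity. Completing a square in the identity gives privacy, and substituting a vector of ones gives accuracy. The proof needs no inverse matrix, composition theorem, wavelet basis or dyadic decomposition of intervals.

## 1 Introduction

In this paper we give a short proof of the main guarantees of the correlated input perturbation mechanism of [1]. The mechanism was designed for hierarchical tabulations such as those of the U.S. Census, where the published count of a region should equal the sum of the published counts of its parts. Adding centered noise to the input and answering every query from the noisy vector makes the answers consistent and unbiased. Three further properties depend on how the noise is correlated.

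**Utility control.** Every node of the hierarchy has the same error variance $\sigma^2$ [1, Theorem 3.3].

**Privacy.** The mechanism is $(\varepsilon,\delta)$-differentially private once $\sigma^2\ge 2(1+k/3)\log(2/\delta)/\varepsilon^2$ [1, Theorem 3.9].

**Range accuracy.** The largest variance of a range query is $\Theta(k\sigma^2)$, which leads to bounds in three error metrics [1, Lemma 3.14, Theorem 3.15, Corollary 3.16].

We prove all three, so it does not matter which is regarded as the main theorem. The original proofs treat them separately. Recent work of Lebeda, Pagh and Sejer [2] reaches the first two through a top-down procedure and composition of privacy losses.

Our observation is that all three are estimates of one function, the variance $Q(c)$ of the noise in the linear query $c$. Privacy asks for a lower bound on $Q$ at every vector. Accuracy asks for its size at intervals. If $c$ has halves $a$ and $b$, whose entries have means $\bar a$ and $\bar b$, then the definition of the noise says
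$$Q(c)=Q(a)+Q(b)-\bar a\,\bar b .$$
Each estimate follows from this in a few lines.

## 2 Problem Formulation

The data is a vector $x\in\mathbb R^n$, where $n=2^k$ and $k\ge1$. Its coordinates are the leaves of a perfect binary tree, read from left to right. Logarithms are natural unless a base is shown.

### 2.1 Definitions

**Definition 2.1.** A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if
$$\mathbb P[\mathcal M(x)\in D]\le e^\varepsilon\,\mathbb P[\mathcal M(x')\in D]+\delta$$
for every measurable $D$ and all $x,x'$ with $\|x-x'\|_1\le1$.

**Definition 2.2.** Suppose a workload matrix $W$ is answered by $W(x+\xi)$, for a noise vector $\xi$. The *expected total squared error*, *worst-case expected error* and *expected worst-case error* are
$$\mathsf{err}_{W,2}=\mathbb E\|W\xi\|_2^2,\qquad \mathsf{err}_W^\infty=\max_r\mathbb E|(W\xi)_r|,\qquad \mathsf{err}_{W,\infty}=\mathbb E\|W\xi\|_\infty .$$

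## 3 Correlated input perturbation mechanism

This section states the results. Complete proofs are in Appendix A and use no result of [1] or [2].

### 3.1 Correlation matrix

**Definition 3.1** ([1]). Let $C_0=(1)$. With $m=2^j$ and $J$ the $m\times m$ matrix of ones, let
$$C_{j+1}=\begin{pmatrix}C_j&-J/(2m^2)\\-J/(2m^2)&C_j\end{pmatrix}.\tag{1}$$
The mechanism is $\mathcal M_\sigma(x)=x+\sigma Z$, where $Z\sim\mathcal N(0,C_k)$.

For a vector $a$ of length $2^j$, put $Q(a)=a^\top C_ja$ and let $\bar a$ be the mean of its entries. Write $a\oplus b$ for the concatenation of two vectors of the same length $m$. Since $a^\top Jb=m^2\bar a\bar b$, formula (1) reads
$$\boxed{\,Q(a\oplus b)=Q(a)+Q(b)-\bar a\,\bar b.\,}\tag{2}$$
On vectors of length one, $Q(a)=a^2$.

**Lemma 3.2.** *Every $c\in\mathbb R^{2^k}$ satisfies $\|c\|_\infty^2\le(1+k/3)\,Q(c)$.*

In particular $C_k$ is positive definite. So $Z$ is well defined, and $Q(c)=\operatorname{Var}\langle c,Z\rangle$.

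**Theorem 3.3** (Equal variance). *For each node of the tree, the sum of the noise $\sigma Z$ over the leaves below it has law $\mathcal N(0,\sigma^2)$.*

### 3.2 Cascade Sampling algorithm

The sampler of [1] draws independent $\mathcal N(0,\sigma^2)$ variables: $X_\varnothing$ at the root, and $Y_v$ at each internal node $v$. Working downward, it gives the children of $v$ the values
$$X_{v0}=\tfrac12X_v+\tfrac{\sqrt3}2Y_v,\qquad X_{v1}=\tfrac12X_v-\tfrac{\sqrt3}2Y_v .$$
This takes $\Theta(n)$ operations.

**Proposition 3.4.** *The values at the leaves have law $\mathcal N(0,\sigma^2C_k)$.*

We include this only to connect the theorems with the algorithm. No other proof depends on it.

### 3.3 Privacy property

Gaussian noise is private as soon as no linear query has too little variance.

**Theorem 3.5.** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\tau=\sqrt{2\log(2/\delta)}/\varepsilon$. Let $\xi$ be a centered Gaussian vector such that*
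$$\operatorname{Var}\langle c,\xi\rangle\ge\tau^2\|c\|_\infty^2\qquad\text{for all }c\in\mathbb R^n .$$
*Then $x\mapsto x+\xi$ is $(\varepsilon,\delta)$-DP.*

By Lemma 3.2, the noise $\xi=\sigma Z$ meets this condition when $\sigma^2\ge(1+k/3)\tau^2$. This proves the following.

**Theorem 3.6** (Privacy). *For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, the mechanism $\mathcal M_\sigma$ is $(\varepsilon,\delta)$-DP whenever*
$$\sigma^2\ge\left(\frac2{\varepsilon^2}+\frac{2\log_2n}{3\varepsilon^2}\right)\log\frac2\delta .\tag{3}$$

### 3.4 Utility Analysis

Let the rows of $W$ be the indicators of all $n(n+1)/2$ nonempty intervals in $\{1,\dots,n\}$. Put $S_t=Z_1+\dots+Z_t$ and $S_0=0$. The entries of $WZ$ are the differences $S_t-S_s$ with $0\le s<t\le n$, so it is enough to study prefixes.

**Lemma 3.7.** *We have $k/4\le\max_{0\le t\le n}\operatorname{Var}S_t\le k$.*

**Theorem 3.8** (Utility). *For every $\sigma>0$, the largest variance of a range query lies between $k\sigma^2/4$ and $4k\sigma^2$. Moreover,*
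$$\sigma\sqrt{\frac{k}{2\pi}}\le\mathsf{err}_W^\infty\le\sigma\sqrt{\frac{8k}{\pi}},\qquad \mathsf{err}_{W,2}\le2n(n+1)k\sigma^2,\qquad \mathsf{err}_{W,\infty}\le4k\sigma .$$

With equality in (3) we have $\sigma^2=\Theta(k\log(2/\delta)/\varepsilon^2)$. Substituting this gives the combined guarantee.

**Corollary 3.9.** *With equality in (3), the mechanism is $(\varepsilon,\delta)$-DP and*
$$\begin{aligned}
\mathsf{err}_W^\infty&=\Theta\big(\varepsilon^{-1}\log n\,\sqrt{\log(2/\delta)}\big),\\
\mathsf{err}_{W,2}&=O\big(\varepsilon^{-2}n^2\log^2n\,\log(2/\delta)\big),\\
\mathsf{err}_{W,\infty}&=O\big(\varepsilon^{-1}\log^{3/2}n\,\sqrt{\log(2/\delta)}\big).
\end{aligned}$$

## 4 A brief review of related literature

The mechanism and its guarantees are due to Dharangutte, Gao, Gong and Wang [1]. The table shows what replaces each part of their argument.

| Step | Proof in [1] | Proof here |
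|---|---|---|
| Positivity and privacy constant | Gershgorin's theorem; a formula for $C_k^{-1}$, verified by a four-part induction | Complete the square in (2) |
| Equal variance | Row-sum formula and a second induction | Put $a=b=\mathbf 1$ in (2) |
| Range variance, upper bound | Merge intervals into nodes, count them by two inductions, prove negative correlation | Put $a=\mathbf 1$ in (2) |
| Range variance, lower bound | A special prefix for odd $k$, a geometric series, monotonicity in $k$ | Average the same formula |

Their lower bound already expands a prefix variance across two halves, along one particular sequence of prefixes. We apply that expansion to all prefixes at once, which yields both bounds.

The closest later work is the *top-down mechanism* of Lebeda, Pagh and Sejer [2]. It handles trees of arbitrary shape, so it is more general than our setting. They bound the zero-concentrated privacy loss of one projection step, then apply adaptive and parallel composition. On binary trees the root costs $1$ and each level costs $1/3$, in units of $1/(2\sigma^2)$. The same weights along a root-to-leaf path appear in our Cauchy–Schwarz step. To reach Theorem 3.6 by their route, one must also identify the output law with that of Definition 3.1 and convert between privacy notions. Our argument starts from (1) and needs none of these steps. Their stated accuracy guarantees concern subtree counts rather than arbitrary intervals.

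The *wavelet mechanism* of Xiao, Wang and Gehrke [3] perturbs Haar coefficients and bounds the variance of a range through its Haar expansion. Its kinship with Cascade Sampling is pointed out in [2]. The changes of mean in our proof of Lemma 3.2 are rescaled Haar coefficients. We need only those along one path, and we use neither orthogonality nor a reconstruction formula.

The criterion in Theorem 3.5 is not new. It is a dual form of the condition that the noise ellipsoid contain all differences of neighboring inputs, as in Nikolov, Talwar and Zhang [4]. It implies the general Gaussian theorem of [1, Theorem 3.8], because $c_i^2\le(C^{-1})_{ii}\,c^\top Cc$ for positive definite $C$. The scalar privacy calculation and the bound on a Gaussian maximum are textbook arguments [5, 6]. We write both out.

## 5 Discussion

The contribution is the proof, whose only information about the noise is identity (2). The privacy threshold is exactly that of [1]. The utility bounds have the orders stated there, and we have not optimized their constants.

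The gap of $\sqrt{\log n}$ that [1] left open for the expected worst-case error has since been closed. Bairaktari, Dahl and Larsen [7] prove a lower bound of $\Omega(\log^{3/2}n)$ already for prefix queries, for fixed $\varepsilon\in(0,1)$ and sufficiently small fixed $\delta>0$; see also Harrison and Leeman [8]. In that regime the last bound of Corollary 3.9 has the optimal dependence on $n$.

## A Technical proofs

**Proof of Lemma 3.2.** Put $R(c)=Q(c)-\bar c^{\,2}$, which vanishes on vectors of length one. If $c=a\oplus b$, then $\bar c=(\bar a+\bar b)/2$, and (2) becomes
$$R(c)=R(a)+R(b)+\tfrac34(\bar a-\bar b)^2 .$$
Hence $R\ge0$. Passing from $c$ to either half changes the mean by $\pm(\bar a-\bar b)/2$, so it lowers $R$ by at least three times the square of that change.

Halve $c$ a total of $k$ times, always keeping the half that contains coordinate $i$. Let $\Delta_1,\dots,\Delta_k$ be the successive changes of mean. Then $R(c)\ge3\sum_j\Delta_j^2$ and $c_i=\bar c+\sum_j\Delta_j$. By Cauchy–Schwarz,
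$$c_i^2\le\Big(1+\frac k3\Big)\Big(\bar c^{\,2}+3\sum_j\Delta_j^2\Big)\le\Big(1+\frac k3\Big)Q(c).\qquad\square$$

**Proof of Theorem 3.3.** By (2), $Q(\mathbf 1\oplus\mathbf 1)=2Q(\mathbf 1)-1$, so $Q(\mathbf 1)=1$ at every length. Also $Q(a\oplus\mathbf 0)=Q(\mathbf 0\oplus a)=Q(a)$. The indicator of the leaves below a node is obtained from a vector of ones by such paddings with zeros, so it has $Q=1$. $\square$

**Proof of Proposition 3.4.** Take $\sigma=1$. By (1), $C_j$ has unit diagonal, and its entry for two distinct nodes whose lowest common ancestor lies $h$ levels above them is $-2\cdot4^{-h}$. The sampled values are jointly centered Gaussian, and we check by induction that those at depth $j$ have this covariance. The root has variance $1$. Each child has variance $\frac14+\frac34=1$, and siblings have covariance $\frac14-\frac34=-\frac12$. Any other pair has a quarter of the covariance of its parents, and its $h$ is larger by one. $\square$

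**Proof of Theorem 3.5.** Let $d=x'-x$ with $\|d\|_1\le1$. For every $c$,
$$\operatorname{Var}\langle c,\xi\rangle\ge\tau^2\|c\|_\infty^2\ge\tau^2\langle c,d\rangle^2 .$$
So $\operatorname{Cov}(\xi)-\tau^2dd^\top$ is the covariance of some centered Gaussian vector $\xi'$. With $G\sim\mathcal N(0,1)$ independent of $\xi'$, the outputs on $x$ and $x'$ have the laws of
$$(x+\xi')+(\tau G)\,d\qquad\text{and}\qquad(x+\xi')+(1+\tau G)\,d .$$
After conditioning on $\xi'$, it suffices to prove that for every measurable $E\subseteq\mathbb R$,
$$\mathbb P[\tau G\in E]\le e^\varepsilon\,\mathbb P[1+\tau G\in E]+\delta .\tag{4}$$
At the point $\tau G$, the log-ratio of the density of $\mathcal N(0,\tau^2)$ to that of $\mathcal N(1,\tau^2)$ is $\ell=1/(2\tau^2)-G/\tau$. Splitting on the event $\ell\le\varepsilon$ gives (4) with $\mathbb P[\ell>\varepsilon]$ in place of $\delta$. Markov's inequality for $e^{-\varepsilon\tau G}$ then gives
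$$\mathbb P[\ell>\varepsilon]=\mathbb P\Big[-\varepsilon\tau G>\varepsilon^2\tau^2-\frac\varepsilon2\Big]\le e^{\varepsilon/2-\varepsilon^2\tau^2/2}=\frac{e^{\varepsilon/2}}2\,\delta\le\delta.\qquad\square$$

**Proof of Lemma 3.7.** Let $P_m$ be the set of $m$ vectors of length $m$ that consist of $t$ ones followed by zeros, for $0\le t<m$. The elements of $P_{2m}$ are the vectors $b\oplus\mathbf 0$ and $\mathbf 1\oplus b$ with $b\in P_m$. By (2) and $Q(\mathbf 1)=1$,
$$Q(b\oplus\mathbf 0)=Q(b),\qquad Q(\mathbf 1\oplus b)=Q(b)+(1-\bar b).$$
The increment $1-\bar b=1-t/m$ is at most $1$, and its average over $P_m$ is at least $1/2$. So doubling $m$ raises the maximum of $Q$ on $P_m$ by at most $1$, and raises the average by at least $1/4$. Both are $0$ on $P_1$. On $P_n$ the maximum therefore lies between $k/4$ and $k$. The one remaining prefix has $\operatorname{Var}S_n=1\le k$. $\square$

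**Proof of Theorem 3.8.** By Lemma 3.7,
$$\operatorname{Var}(S_t-S_s)\le2\operatorname{Var}S_t+2\operatorname{Var}S_s\le4k,$$
and some prefix has variance at least $k/4$. This is the first claim. The bounds on $\mathsf{err}_W^\infty$ follow because a centered Gaussian of variance $v$ has mean absolute value $\sqrt{2v/\pi}$. Summing the $n(n+1)/2$ variances bounds $\mathsf{err}_{W,2}$.

Finally, let $M=\max_{1\le t\le n}|S_t|$, so that $\|WZ\|_\infty\le2M$. By Jensen's inequality,
$$e^{\mathbb EM}\le\mathbb E\,e^M\le\sum_{t=1}^n\mathbb E\big(e^{S_t}+e^{-S_t}\big)\le2n\,e^{k/2}.$$
Hence $\mathbb EM\le(k+1)\log2+k/2\le2k$, and $\mathsf{err}_{W,\infty}\le4k\sigma$. $\square$
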